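# The Cost of Unfolding a Markov Decision Process into an Extensive-Form Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex extensive-form games place a whole Markov decision process (MDP) at one node of a game tree, in order to avoid an exponentially large ordinary tree. We ask how large the ordinary tree really has to be, if it may be any perfect-recall game and need only reproduce each policy to within an error $\epsilon$. For deterministic MDPs of size $N$ the answer is $N^{\Theta(\log\log N+\log(1/\epsilon))}$, throughout the range $1/N\le\epsilon\le0.9$. In particular, constant accuracy costs $N^{\Theta(\log\log N)}$ nodes. Stochastic outcomes change the picture: no quasi-polynomial tree suffices even at error $0.9$, and inverse-polynomial error requires $2^{N^{\Omega(1)}}$ nodes. All bounds are unconditional.

## Introduction

McMahan & Gordon (2007) unify extensive-form games (EFGs) and MDPs by letting a player choose a point of a convex set at each node. In their motivating example, one player picks a path through a graph while the other places obstacles on it. They take the most concise EFG for this game to be the one that lists all paths.

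A game tree, however, need not list the paths, or even follow the order of time. The planner could announce the midpoint of his path, and chance could choose which half to inspect. More elaborate trees could use information sets and fractional probabilities to assemble a policy from overlapping fragments. How much does the convex representation save over the *best* tree, and does the saving survive approximation?

Let $U(N,\epsilon)$ be the number of tree nodes needed, in the worst case, for an MDP of size at most $N$ at error $\epsilon$ (precise definitions follow). Let $U_{\rm det}(N,\epsilon)$ be the same quantity for deterministic MDPs. For large $N$ and $1/N\le\epsilon\le0.9$, we prove

$$U_{\rm det}(N,\epsilon)=N^{\Theta(\log\log N+\log(1/\epsilon))},\qquad \log U(N,\epsilon)\ge\Big(2^{\sqrt{\log N}}/\epsilon\Big)^{\gamma}.$$

Here $\gamma>0$ and the implied constants are absolute, and logarithms are base 2. Path planning thus admits far smaller trees than its list of paths suggests, though not polynomial ones. The exponential advantage of the convex representation comes from stochastic outcomes.

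**Trees and formulas** In sequence form (Koller, Megiddo, & von Stengel 1994), a player's strategy set is built from points by a formula of Minkowski sums and convex hulls. From this viewpoint the *exact* deterministic bound $N^{\Theta(\log N)}$ is known in substance. The upper bound is the midpoint recursion of Savitch (1970). The lower bound follows by counting vertices of planar projections (Hrubeš & Yehudayoff 2021) in the examples of Carstensen (1983). Karchmer & Wigderson (1990) proved its Boolean counterpart.

The nearest relative of our exponential bound is the separation of monotone Boolean formulas from circuits (Raz & McKenzie 1999). More recently, Hertrich & Stargalla (2026) proved exact lower bounds for tropical circuits with fractional scalars and asked about approximation. We treat approximation for formulas, on polytopes that have small circuits. Carminati et al. (2026) bound the size of a particular tree construction for team games, whereas our lower bounds cover all trees. To our knowledge, the $\log\log N$ upper bound, its matching lower bound, and the approximation bounds for stochastic MDPs are new. We credit borrowed techniques where they are used.

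**Adversarial-cost MDPs** An MDP $M$ has layers of states $S_0=\{s_0\},S_1,\dots,S_H$, all reachable. Each state outside $S_H$ has its own nonempty set of actions. Let $E_t$ be the set of actions at states of $S_t$, and let $E=\bigcup_tE_t$. An action $e\in E_t$ leads to $s\in S_{t+1}$ with probability $P(s\mid e)$. The *size* $N$ is the number of nonzero transition probabilities. For $x\in\mathbb R^E$, write

$$\mathrm{in}_x(s)=\sum_eP(s\mid e)x_e,\qquad \mathrm{out}_x(s)=\sum_{e\text{ at }s}x_e .$$

The *divergence* of $x$ is $\partial x=\mathrm{out}_x-\mathrm{in}_x$, defined on $S_1\cup\dots\cup S_{H-1}$. The visitation vectors of policies form the polytope

$$X=\{x\ge0:\ \partial x=0,\ \mathrm{out}_x(s_0)=1\}.$$

Every $x\in X$ has total weight 1 on each $E_t$.

In the game $G_M$, player x selects $x\in X$, player y selects costs $c\in[0,1]^E$, and x pays the average cost $x\cdot c/H$. This is the obstacle game of McMahan & Gordon, rescaled, with no base costs and no budget. Our interest is in its strategic form, since every adversarial-cost game on $M$ with costs in $[0,1]$ arises from it by restricting y.

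## Abstracting MDPs by Extensive-Form Games

Let $\Gamma$ be a finite two-player zero-sum EFG with chance moves and perfect recall. Write $|\Gamma|$ for its number of nodes, and $\mathcal V(\sigma,\omega)$ for the expected payment from x to y under mixed strategies $\sigma,\omega$. We call $\Gamma$ an *$\epsilon$-abstraction* of $M$ if there are a map $\alpha$ from x's mixed strategies into $X$ and a map $\beta$ from y's mixed strategies onto $[0,1]^E$ such that:

1. $\mathcal V(\sigma,\omega)=\alpha(\sigma)\cdot\beta(\omega)/H$ for all $\sigma,\omega$; and
2. for every $x\in X$ there is a $\sigma$ with $|(\alpha(\sigma)-x)\cdot c|\le\epsilon H$ for all $c\in[0,1]^E$.

Thus every strategy in the tree stands for a genuine policy, and every policy has a substitute whose payoff is within $\epsilon$ against all opponents. For $\epsilon=0$, the two games have the same strategic form up to duplicated strategies. Nothing is assumed about the shape of the tree or the form of the maps.

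We define $U(N,\epsilon)$ as the least $n$ such that every MDP of size at most $N$ has an $\epsilon$-abstraction with at most $n$ nodes. We define $U_{\rm det}$ likewise.

## From Path Planning to EFGs

In this section $M$ is deterministic, so actions are edges and $X$ is the convex hull of the start-to-goal paths. Merge $S_H$ into a single goal. Write $s\preceq s'$ if $s'$ is reachable from $s$ (allowing $s=s'$), and put

$$I(s,s')=\{p:s\preceq p\preceq s'\},\qquad L=\lceil\log_{3/2}(N+1)\rceil .$$

Naming a midpoint costs about $\log N$ bits at each of $\log H$ levels. We instead let x make a short detour through a state that is cheap to name. The construction draws on the portals of Arora (1998), the random rankings of Cohen (1997), and the volume accounting of Seymour (1995).

**Lemma 1.** *Each $I(s,s')$ can be ordered as $p_1,p_2,\dots$ so that every nonempty $I(v,v')\subseteq I(s,s')$ contains some $p_i$ with $i\le4L\,|I(s,s')|/|I(v,v')|$.*

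*Proof.* In a uniformly random order, the first $\lceil3L\,|I(s,s')|/|I(v,v')|\rceil$ positions miss $I(v,v')$ with probability at most $e^{-3L}\le(N+1)^{-3}$. There are at most $(N+1)^2$ pairs $v,v'$. ∎

**The game** For distinct $s\preceq s'$ and a budget $R\ge1$, define a tree $\Gamma(s,s',R)$. At its root, x does one of two things.

- He *stops*, naming an edge that lies on some path from $s$ to $s'$. Chance draws a uniform edge of a fixed such path through the named edge. Player y sees only the drawn edge and chooses a payment of 0 or 1.
- He *splits* at a state $p_i\notin\{s,s'\}$ with $8i^2\le R$. Chance continues in $\Gamma(s,p_i,R/(8i^2))$ or $\Gamma(p_i,s',R/(8i^2))$, with probabilities proportional to the numbers of steps they span.

Player x observes everything and y moves once, so recall is perfect. By induction, x has at most $R$ decision nodes. Indeed, there is one if $R<8$, and otherwise there are at most $1+2\sum_iR/(8i^2)\le R$. So the tree has $O(N^2R)$ nodes.

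Take $s,s'$ to be the start and the goal. By induction, a pure strategy of x determines a path, and the drawn edge is uniform on that path. Let $\alpha$ give the resulting mixture of paths. Let $\beta(\omega)_e$ be the probability that y chooses 1 on seeing $e$. Then condition 1 holds. It remains to find a budget that lets x follow every path closely.

**Following a path** Fix a path $z$ with states $z_0,\dots,z_H$, and let $\eta=\epsilon/(12L)$, where $0<\epsilon<1$. We build a binary tree of *segments*. A segment is a time interval $J=[a,b]$ with integer endpoints and length $|J|=b-a$, together with *anchors* $s_J\preceq z_a$ and $s'_J\succeq z_b$. The root is $[0,H]$, with anchors $z_0,z_H$. Every other anchor will come from a time interval called its *window*.

A segment is *abandoned* if it is shorter than the window of one of its anchors. Abandoned segments and segments of length 1 are leaves. Every other segment $J=[a,b]$ is split as follows:

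- Put $w=\lfloor\eta|J|\rfloor$, and choose an integer $m$ in the closed middle third of $J$ that **maximizes** $|I(z_{m-w},z_{m+w})|$. Call this set $W_J$.
- Let $p$ be the first member of $W_J$ in the ordering of $I(s_J,s'_J)$. Its window is $[m-w,m+w]$.
- The children of $J$ are $[a,m-w]$ with anchors $s_J,p$, and $[m+w,b]$ with anchors $p,s'_J$.

Children have positive length at most $\frac23|J|$, so there are at most $L$ generations of splits. The windows therefore have total length at most $2\eta LH=\epsilon H/6$. Each window causes at most one abandoned segment on either side, and each is shorter than the window. So windows and abandoned segments together have length at most $\epsilon H/2$.

If $J=[a,b]$ is not abandoned, then, with indices truncated to $[0,H]$,

$$I(s_J,s'_J)\subseteq I(z_{a-|J|},z_{b+|J|}).\tag{1}$$

For an integer $0\le\theta<L$, call a split segment *$\theta$-costly* if $|W_J|\le2^\theta<|I(s_J,s'_J)|$. Its *$\theta$-rank* is its number of $\theta$-costly proper ancestors. Let $r$ be the least integer with $(2/3)^r\le\eta/2$.

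**Lemma 2.** *For every $\theta$ and every integer $u\ge0$, the $\theta$-costly segments of $\theta$-rank $7u+r$ have total length at most $(5/6)^uH$.*

*Proof.* Suppose $J,J'$ are $\theta$-costly and $J'$ lies at least $r$ generations below $J$. We claim that $J'$ misses the middle third of $J$. Otherwise it contains an integer $m'$ of that third. With $w=\lfloor\eta|J|\rfloor$ we have $2|J'|\le w$, so (1) gives $I(s_{J'},s'_{J'})\subseteq I(z_{m'-w},z_{m'+w})$. By maximality, the latter set has at most $|W_J|\le2^\theta$ elements. This contradicts the costliness of $J'$.

Let $\mathcal B$ be the set of segments in the statement. For $0\le i\le u$, let $\mathcal B_i$ consist of their $\theta$-costly ancestors of rank $7i$. Members of $\mathcal B_i$ have disjoint interiors. Each $J'\in\mathcal B_{i+1}$ lies below some $J\in\mathcal B_i$ and has length at most $(2/3)^7|J|<|J|/12$. It contains a member of $\mathcal B$, and hence, by the claim, a point outside the middle third of $J$. So it misses the middle sixth of $J$. Thus the total length of $\mathcal B_{i+1}$ is at most $5/6$ of that of $\mathcal B_i$. Finally, $\mathcal B_u$ covers $\mathcal B$. ∎

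**Theorem 3.** *For large $N$ and $0<\epsilon\le0.9$, we have $U_{\rm det}(N,\epsilon)\le N^{O(\log\log N+\log(1/\epsilon))}$.*

*Proof.* Let $u$ be least with $L(5/6)^u\le\epsilon/2$. Player x follows the segment tree, splitting at the chosen states. He stops arbitrarily at abandoned segments, and at any segment that is $\theta$-costly of rank $7u+r$ for some $\theta$. At the remaining leaves he stops and names the edge of $z$. By Lemma 2 and the bound on windows and abandoned segments, his path differs from $z$ in at most $\epsilon H$ steps.

Suppose he splits $J$ at $p_i$, and $J$ is costly for $n_J$ values of $\theta$. Then $|I(s_J,s'_J)|/|W_J|\le2^{n_J+1}$, so Lemma 1 gives $\log(8i^2)\le9+2\log L+2n_J$. Along any branch he makes at most $L$ splits, of which at most $7u+r$ are costly for each $\theta$. His strategy is therefore legal with

$$\log R=L(9+2\log L)+2L(7u+r)=O\big(L\log(L/\epsilon)\big).$$

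This proves condition 2 for paths, and mixing extends it to all of $X$. ∎

At $\epsilon=1/(2N)$ every path is followed exactly, and we recover $U_{\rm det}(N,0)\le N^{O(\log N)}$.

## Theory of Abstractions

We now develop the tools for both lower bounds. A small tree must cut every policy into fragments whose sources and sinks are fixed with little knowledge of the policy. We will show that such cuts usually fall in the wrong places.

Each hard MDP will have a family of policies indexed by the vectors $z$ of a finite vector space $\mathcal Z$ over $\mathbb F_q$. Policy $z$ uses only certain actions, called *$z$-actions*. Fix an $\epsilon$-abstraction $\Gamma$, and apply condition 2 with $c$ the indicator of all other actions. By condition 1 and averaging, some *pure* strategy $\sigma_z$ has the following property:

$$x^z:=\alpha(\sigma_z)\text{ puts weight at most }\epsilon H\text{ outside the }z\text{-actions}.\tag{2}$$

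Expectations below are over uniform $z$. Put $D=\lceil\log_{3/2}|\Gamma|\rceil+1$, and let $\mathcal T$ be the complete binary tree with $D$ levels of nodes.

**Fragments** The next lemma uses the tree-balancing idea of Spira (1971).

**Lemma 4.** *There are vectors $x^z_g\ge0$ and bits $b_g(z)$, for $g\in\mathcal T$ and $z\in\mathcal Z$, such that:*

*(a) the root carries $x^z$, and each internal node carries the sum of its children's vectors;*

*(b) $\partial x^z_g$ depends on $z$ only through the bits at the proper ancestors of $g$;*

*(c) for a leaf $g$, the vector $x^z_g$ depends on $z$ only through the bits at $g$ and its ancestors.*

*Proof.* For each $e\in E$, choose a strategy of y that $\beta$ maps to the unit vector at $e$. Expand the payoff against it over the terminal nodes of $\Gamma$, grouped by x's sequence of moves. Condition 1 then gives vectors $v_\rho\in\mathbb R^E$ such that, for pure $\sigma$, the vector $\alpha(\sigma)$ is the sum of $v_\rho$ over the sequences $\rho$ that $\sigma$ plays, including the empty sequence.

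By perfect recall, these vectors are the leaves of a formula $F$ with *sum* and *choice* nodes. The subformula for $\rho$ sums $v_\rho$ and one choice for each information set with parent sequence $\rho$. That choice ranges over the subformulas for the extensions of $\rho$ at the information set. Make $F$ binary. It has at most $|\Gamma|$ leaves.

A *plan* is a subtree containing the root, both children of each of its sum nodes, and one child of each of its choice nodes. Its *value* is the sum of its leaves. The values of plans are the vectors $\alpha(\sigma)$ for pure $\sigma$, so they lie in $X$.

We can make every leaf nonnegative without changing these values. A subformula can be translated by any vector, by recursively translating both children of a choice or one child of a sum. Work downward, maintaining that all values of the current subformula are nonnegative. At a choice node, both children inherit this property. At a sum $F_1+F_2$, let $v$ be the coordinatewise minimum of the values of $F_1$, and translate $F_1$ by $-v$ and $F_2$ by $v$. Both then have nonnegative values.

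All plans of a given subformula have values with the same divergence. This is because they can all be completed by the same outside choices to plans of $F$, whose values have divergence zero.

Let $\Lambda(h)$ be the set of leaves below a node $h$ of $F$. We assign a set $\Lambda_g$ of leaves of $F$ and a node $h_g$ of $F$ to each $g\in\mathcal T$, starting with all leaves at the root. The children of $g$ receive $\Lambda_g\cap\Lambda(h_g)$ and $\Lambda_g\setminus\Lambda(h_g)$.

- If $|\Lambda_g|\ge2$, choose $h_g$ so that both sets have size at most $\frac23|\Lambda_g|$. Walking down $F$ toward the child with more leaves of $\Lambda_g$ finds such a node.
- If $|\Lambda_g|\le1$, let $h_g$ be its element, or any node if it is empty.

By the choice of $D$, every leaf of $\mathcal T$ has $|\Lambda_g|\le1$.

Write $x^z[\Lambda]$ for the sum of the leaves in $\Lambda$ that belong to the plan of $\sigma_z$. Set $x^z_g=x^z[\Lambda_g]$, and let $b_g(z)$ say whether $h_g$ belongs to that plan. Then (a) and (c) are immediate.

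For (b), we show more: for every $h$, the divergence of $x^z[\Lambda_g\cap\Lambda(h)]$ is determined by the bits at the proper ancestors of $g$ and by whether $h$ is in the plan. At the root, this is the common-divergence property. For the first child of $g$, the set $\Lambda(h_g)\cap\Lambda(h)$ equals $\Lambda(h_g)$, $\Lambda(h)$, or $\emptyset$, so the statement for $g$ applies. The second child follows by subtraction. Now take $h$ to be the root of $F$. ∎

**Knowledge** For nonempty $Z\subseteq\mathcal Z$, let $K(Z)$ be the space of linear forms that are constant on $Z$. Put $\kappa(Z)=\dim K(Z)$ and $p(Z)=|Z|/|\mathcal Z|$, so that $p(Z)\le q^{-\kappa(Z)}$. Call $Z$ *spread* if it maximizes $p(Z')q^{\kappa(Z')/2}$ among its own nonempty subsets $Z'$.

Suppose $Z$ is spread, and $f$ is a tuple of linear forms spanning at least $r$ dimensions modulo $K(Z)$. Fixing the value of $f$ raises $\kappa$ by at least $r$, so each value is taken on at most a $q^{-r/2}$ fraction of $Z$. Hence, for any fixed weights $w(a)\ge0$,

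$$\mathbb E\big[w(f(z))\mid z\in Z\big]\le q^{-r/2}\sum_aw(a).\tag{3}$$

The next lemma adapts the density-restoring partitions of Göös, Pitassi, & Watson (2017).

**Lemma 5.** *There are partitions $\Pi_g$ of $\mathcal Z$ into spread cells, for $g\in\mathcal T$, such that $\Pi_g$ refines the partition at the parent of $g$ and $b_g$ is constant on its cells. Moreover, let $K_g(z)=K(Z)$ for the cell $Z\in\Pi_g$ containing $z$, and let $\kappa^*(z)=\max_g\dim K_g(z)$. Then*

$$\mathbb E\,\kappa^*\le10D/\log q .$$

*Proof.* Begin with the parent's partition, or with $\{\mathcal Z\}$ at the root, and split each cell by $b_g$. Then partition each resulting set $Z$ greedily: from the remainder $R_i$, starting with $R_1=Z$, remove a nonempty subset $Z_i$ maximizing $p(Z_i)q^{\kappa(Z_i)/2}$. Each $Z_i$ is spread.

Consider the potential $\Phi(Z)=p(Z)^{1/2}q^{-\kappa(Z)/4}$, for which $\Phi(\mathcal Z)=1$. Splitting by a bit multiplies the total potential by at most $\sqrt2$. In the greedy step, comparison with $R_i$ gives $p(Z_i)q^{\kappa(Z_i)/2}\ge p(R_i)q^{\kappa(Z)/2}$. Therefore

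$$\Phi(Z_i)\le q^{-\kappa(Z)/4}\frac{p(Z_i)}{\sqrt{p(R_i)}}\le2q^{-\kappa(Z)/4}\Big(\sqrt{p(R_i)}-\sqrt{p(R_{i+1})}\Big),$$

and the total at most doubles. Thus each $\Pi_g$ has total potential at most $2^{3D/2}$. Since $p(Z)q^{\kappa(Z)/4}\le\Phi(Z)$, summing over the fewer than $2^D$ nodes gives $\mathbb E\,q^{\kappa^*/4}\le2^{5D/2}$. Jensen's inequality finishes the proof. ∎

We now omit $z$ from the notation where possible. The spaces $K_g$ grow down the tree. The divergence $\partial x_g$ is constant on each cell of the *parent* of $g$, and a leaf's vector is constant on each of its own cells. These quantities can therefore serve as weights in (3). Summed over all $g\in\mathcal T$, the vectors $x_g$ have weight $D$ on each $E_t$.

## A Matching Lower Bound for Path Planning

Let $H=2^k$ and $q=2^{64}$. For each level $0\le j<k$, divide the times $1,\dots,H$ into consecutive *blocks* of $2^j$ times. For $t\ge1$, the layer $S_t$ is a copy of $\mathbb F_q^k$, with one coordinate per level. The start is joined to all of $S_1$. A state $a\in S_t$ is joined to $a'\in S_{t+1}$ if $a_j=a'_j$ whenever $t$ and $t+1$ share a level-$j$ block.

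This deterministic MDP has size at most $2^{129k}$. A path is exactly an assignment $z$ of a symbol of $\mathbb F_q$ to each block. These assignments form $\mathcal Z$, and the $z$-actions are the edges of path $z$.

**Errors at different scales** Call a state *$j$-close* if it agrees, in all coordinates $j,\dots,k-1$, with the state of $z$ at the same time. An edge outside $E_0$ is a *$j$-crossing* if exactly one of its endpoints is $j$-close. Let $\phi_j$ be the weight of the $j$-crossings in $x^z$.

**Lemma 6.** *For every $z$, we have $\sum_j2^j\phi_j\le4\epsilon H$.*

*Proof.* Write $x^z$ as a mixture of paths. On one path, call a block wrong if its symbol differs from that in $z$. The maximal wrong blocks are disjoint, and their total size is at most the number of edges off $z$. The path fails to be $j$-close exactly on the maximal wrong blocks of level at least $j$. Such a block of level $i$ thus accounts for at most two $j$-crossings for each $j\le i$, and contributes at most $\sum_{j\le i}2\cdot2^j<4\cdot2^i$. Average over the paths and use (2). ∎

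**Knowledge at one scale** Fix $r\ge1$ and $0\le j<k-2r$. Say that $g$ *knows* a block $B$ if $K_g$ contains $r$ independent forms involving only the symbols of blocks contained in $B$.

Each time $t$ lies in one half of a block of level $j+2r$. Let $B_j(t)$ be the *other* half. Let $\pi_j(t)$ be the total weight on $E_{t-1}$ of the leaves of $\mathcal T$ that know $B_j(t)$. Put $\delta=2D4^rq^{-r/2}$.

**Lemma 7.** $\displaystyle\ 2\sum_{t=1}^H\mathbb E\,\pi_j(t)\ \ge\ (1-\epsilon-\delta)H-2^{j+2r-1}\,\mathbb E\,\phi_j.$

*Proof.* Let $\mu_g(t)$ be the inflow of $x_g$ to the $j$-close states of $S_t$, and write $\mu(t)$ for its value at the root. Fix a block $J$ of level $j+2r$, a time $t$ in its first half, and $t'=t+2^{j+2r-1}$.

Call a node *ignorant* if it knows neither half of $J$. Let $\mathcal A$ be the set of non-ignorant nodes all of whose proper ancestors are ignorant. Every leaf is either ignorant or lies at or below exactly one member of $\mathcal A$. Each member of $\mathcal A$ knows $B_j(t)$ or $B_j(t')$, so

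$$2\pi_j(t)+2\pi_j(t')\ge2\sum_{g\in\mathcal A}\min\{\mu_g(t),\mu_g(t')\}=\sum_{g\in\mathcal A}\Big(\mu_g(t)+\mu_g(t')-|\mu_g(t)-\mu_g(t')|\Big).\tag{4}$$

For a level-$j$ block $C\subset J$, let $z_C$ list the symbols of $C$ and of the blocks containing it. Of these blocks, $2r$ lie within one half of $J$. At an ignorant node $g$, their symbols span at least $r$ dimensions modulo $K_g$, so (3) applies to $z_C$. In particular, the ignorant leaves contribute at most $q^{-r/2}\le\delta/2$ in expectation to each of $\mu(t)$ and $\mu(t')$.

It remains to bound the differences in (4). Let $\Delta_g(C,a)$ be the sum of $\partial x_g$ over the states whose time lies in $C\cap[t,t')$ and whose coordinates $j,\dots,k-1$ equal $a$. Let $\psi_g$ be the weight in $x_g$ of the $j$-crossings with both endpoints in $J$. Summing the definition of divergence over the $j$-close states with time in $[t,t')$ gives

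$$|\mu_g(t)-\mu_g(t')|\le\psi_g+\sum_C|\Delta_g(C,z_C)|.$$

No member of $\mathcal A$ is below another, so $\sum_{g\in\mathcal A}\psi_g$ is at most $\phi_j(J)$, the weight of these crossings in $x^z$.

Edges within $C$ preserve the coordinates $j,\dots,k-1$. Hence, if $C\cap[t,t')$ is nonempty, $\Delta_g(C,a)$ telescopes to an outflow at its last time minus an inflow at its first time. So $\sum_a|\Delta_g(C,a)|$ is at most the weight of $x_g$ on two fixed layers of edges, and

$$\sum_{g\in\mathcal T}\sum_a|\Delta_g(C,a)|\le2D.$$

The root has zero divergence, and every other member of $\mathcal A$ has an ignorant parent. For each non-root $g$, apply (3), with weights $|\Delta_g(C,a)|$, on each cell of the parent on which the parent is ignorant. Summing over $g$ and the $4^r$ blocks $C$ gives

$$\mathbb E\sum_{g\in\mathcal A}\sum_C|\Delta_g(C,z_C)|\le q^{-r/2}\cdot4^r\cdot2D=\delta.$$

Thus (4) yields

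$$2\,\mathbb E[\pi_j(t)+\pi_j(t')]\ge\mathbb E[\mu(t)+\mu(t')]-2\delta-\mathbb E\,\phi_j(J).$$

Sum over all $H/2$ pairs $(t,t')$, of which $2^{j+2r-1}$ lie in each $J$. Finally, $\sum_t\mu(t)\ge(1-\epsilon)H$ by (2). ∎

**Theorem 8.** *For large $N$ and $1/N\le\epsilon\le0.9$,*

$$U_{\rm det}(N,\epsilon)=N^{\Theta(\log\log N+\log(1/\epsilon))}.$$

*Proof.* Theorem 3 gives the upper bound. For the lower bound, take $k=\lfloor(\log N)/129\rfloor$. We may replace $\epsilon$ by $\max(\epsilon,2^{-k})$, since this weakens the requirement on $\Gamma$ and changes $\log(k/\epsilon)$ by at most a constant factor.

Set $r=\lfloor\frac18\log(k/\epsilon)\rfloor$. For large $k$ we have $\frac1{10}\log k\le r\le k/4$ and $\epsilon4^r\le k^{1/4}$. It suffices to prove $D\ge rk/25$. We may therefore assume $D\le k^2$, in which case $\delta=2D\,2^{-30r}\le2/k$.

For fixed $t$, the blocks $B_j(t)$ are pairwise disjoint, so a leaf knows at most $\kappa^*/r$ of them. Hence $\sum_j\pi_j(t)\le\kappa^*/r$. Sum Lemma 7 over $0\le j<k-2r$, divide by $H$, and apply Lemmas 5 and 6:

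$$\frac Dr\ \ge\ \frac{2\,\mathbb E\kappa^*}{r}\ \ge\ (k-2r)(1-\epsilon-\delta)-2\epsilon4^r\ \ge\ \frac k{20}-1-2k^{1/4}\ \ge\ \frac k{25}.\qquad∎$$

## The Cost of Outcome Uncertainty

In a stochastic MDP, the planner cannot name in advance the state he will occupy much later. We use this to force the tree to follow time almost step by step. We first need a way to follow a trajectory through the fragments of Lemma 4.

**Lemma 9.** *For each $z$ there is a random trajectory $s_0,e_0,s_1,e_1,\dots$, in which each action $e_t$ is labeled by a leaf $\lambda_t$ of $\mathcal T$, such that:*

*(a) given everything up to and including $e_t$ and $\lambda_t$, the state $s_{t+1}$ has law $P(\cdot\mid e_t)$;*

*(b) $\Pr(e_t=e,\lambda_t=\lambda)=x_\lambda(e)$ for $e\in E_t$;*

*(c) for $1\le t<H$ and $s\in S_t$, the probability that $s_t=s$ and that $\lambda_t$, but not $\lambda_{t-1}$, lies in the subtree of $g$ is $(\partial x_g(s))_+$.*

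*Proof.* At an internal state $s$, the inflows and the outflows of the vectors $x_\lambda$ are two measures on the leaves with equal total mass. Match them from the bottom of $\mathcal T$ upward, pairing as much unmatched mass as possible within each subtree. After $g$ is processed, the unmatched outflow in its subtree is exactly $(\partial x_g(s))_+$.

Draw $(e_0,\lambda_0)$ according to (b), and draw transitions according to (a). On arriving at $s$, draw the new label $\lambda$ from the matching, conditioned on the old label. Then draw an action $e$ at $s$ with probability proportional to $x_\lambda(e)$. Induction on $t$ gives (b), and the matching gives (c). ∎

**The MDP** The construction is modeled on the sum-check protocol (Lund et al. 1992), in which a false claim tends to remain false. Let $H$ be a large power of two, $q=H^5$, and $m=4\log H$. Fix $A\subseteq\mathbb F_q$ of size $d\ge2$.

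A state at time $t\ge1$ is a pair $(v,a)\in A^m\times\mathbb F_q$. The start state has a fixed $v$ and no $a$. At time $t$ the active coordinate is $i=1+(t\bmod m)$. An action is an affine function $\ell:\mathbb F_q\to\mathbb F_q$, required to satisfy $\ell(v_i)=a$ when $t\ge1$. Nature draws $\xi\in A$ uniformly, replaces $v_i$ by $\xi$, and sets $a=\ell(\xi)$. Unreachable states are deleted. The size is at most $Hd^{m+1}q^2$.

Let $\mathcal Z$ be the space of multilinear polynomials over $\mathbb F_q$ in $m$ variables. An action is a $z$-action if $\ell$ is the restriction of $z$ to the line through $v$ in direction $i$. After time 0, such an action is available exactly at the states $(v,z(v))$. Every $z$-action leads to such a state, so there is a policy using only $z$-actions.

**Lemma 10.** *Suppose either $d=2$ and $\epsilon\le1/(2H)$, or $d=64H$ and $\epsilon\le0.9$. Then every $\epsilon$-abstraction of this MDP has $2^{\Omega(H)}$ nodes.*

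*Proof.* We show $D=\Omega(H)$, and so may assume $D\le H$. Lemma 5 then gives $\mathbb E\kappa^*\le H$. Draw $z$ and a labeled trajectory, and write $s_t=(v_t,a_t)$. Let $T=\lfloor H/20\rfloor$. Call the trajectory *faithful* if $e_0,\dots,e_T$ are all $z$-actions.

*The trajectory is faithful with probability at least $1/40$.* In the first case, this follows from (2) and Markov's inequality. In the second case, note that distinct affine functions agree at no more than one point. So, given that $e_t$ is not a $z$-action, $e_{t+1}$ is one with probability at most $1/d$. The probability that such a return ever happens is at most $H/d<1/40$. An unfaithful trajectory with no return has at most $H/20$ $z$-actions. By (2), the expected fraction of $z$-actions is at least $1/10$. Therefore $\frac1{10}\le\frac1{20}+\frac1{40}+\Pr(\text{faithful})$.

Say that $g$ *knows* $v\in A^m$ if the form $z\mapsto z(v)$ lies in $K_g$. Let $h_t$ be the lowest common ancestor of $\lambda_{t-1}$ and $\lambda_t$. We exclude two unlikely events.

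*First event: for some $1\le t\le T$, we have $a_t=z(v_t)$ but $h_t$ does not know $v_t$.* Fix $t$. If $\lambda_{t-1}\ne\lambda_t$, the label enters the subtree of a child $g$ of $h_t$. By Lemma 9(c), and (3) applied on the cells of the parent of $g$, this case has probability at most

$$\mathbb E\sum_{g\ne\text{root}}\ \sum_{\substack{v\text{ not known by}\\ \text{the parent of }g}}\big(\partial x_g(v,z(v))\big)_+\ \le\ q^{-1/2}\,\mathbb E\sum_{g\ne\text{root}}\sum_{s\in S_t}(\partial x_g(s))_+\ \le\ (D-1)q^{-1/2}.$$

The last step bounds the positive divergence by the outflow. If $\lambda_{t-1}=\lambda_t$, then $h_t$ is that leaf. By Lemma 9(b), the same computation with the outflows of the leaves gives probability at most $q^{-1/2}$. Summing over $t$, the first event has probability at most $HDq^{-1/2}\le H^{-1/2}$.

*Second event: $\lambda_{t'}$ knows $v_t$ for some $t'+m\le t\le T$.* The evaluations at the $2^m$ points of a product of two-element subsets of $A$ are independent forms on $\mathcal Z$. Averaging over such products shows that a node knows at most a $\kappa^*/2^m$ fraction of $A^m$. Given $z$ and $\lambda_{t'}$, the point $v_t$ is uniform by Lemma 9(a), because every coordinate has been redrawn. So this event has probability at most $H^2\,\mathbb E\kappa^*/2^m\le1/H$.

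For large $H$, with probability at least $1/80$ the trajectory is faithful and neither event occurs. Consider such an outcome. For $1\le t\le T$, let $u_t$ be the lowest common ancestor of $\lambda_{t-1},\dots,\lambda_T$. It equals $h_{t''}$ for some $t''\in[t,T]$, and so it knows $v_{t''}$. In particular, $\dim K_{u_1}\ge1$.

If $t>m$, then $u_{t-m}$ lies at or above both $u_t$ and $\lambda_{t-m}$. Since $\lambda_{t-m}$ does not know $v_{t''}$, neither does $u_{t-m}$. Hence $K_{u_{t-m}}\subsetneq K_{u_t}$, and it follows that $\kappa^*\ge T/m$. By Lemma 5,

$$\frac T{80m}\le\mathbb E\kappa^*\le\frac{10D}{\log q}=\frac{8D}m .$$

So $D\ge T/640$. ∎

**Theorem 11.** *There is a constant $\gamma>0$ such that, for large $N$ and $1/N\le\epsilon\le0.9$,*

$$\log U(N,\epsilon)\ge\Big(2^{\sqrt{\log N}}/\epsilon\Big)^\gamma .$$

*Proof.* If $1/\epsilon\ge2^{\sqrt{\log N}}$, use $d=2$. The MDP then has size at most $2H^{15}$, so we can take $H=\Omega(\epsilon^{-1/15})$ with $2H^{15}\le N$ and $\epsilon\le1/(2H)$. Otherwise use $d=64H$. The size is then $2^{O(\log^2H)}$, so we can take $H=2^{\Omega(\sqrt{\log N})}$. In both cases $H$ is at least a fixed positive power of $2^{\sqrt{\log N}}/\epsilon$, and Lemma 10 applies. ∎

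Listing the deterministic policies gives $U(N,0)\le2^{O(N)}$. So $U(N,N^{-a})=2^{N^{\Theta(1)}}$ for every fixed $a>0$.

**Inexact payoffs** Both lower bounds tolerate inverse-polynomial errors in the payoffs themselves.

**Corollary 12.** *If condition 1 holds only up to an additive error $\zeta$, the lower bounds of Theorems 8 and 11 hold with $\epsilon+2N^{5/2}\zeta$ in place of $\epsilon$, provided this number lies in $[1/N,0.9]$.*

*Proof.* Put $\nu=N^{5/2}\zeta$. The vectors $v_\rho$ in the proof of Lemma 4 now define an affine function of x's sequence-form strategy. It is within $H\zeta$ of $\alpha$ in each coordinate, and so within $\nu/N$ in Euclidean norm. Project it orthogonally onto the affine hull of $X$, which does not increase this distance.

In both hard MDPs, the uniformly random policy gives equal weight to all actions in a layer, and so weight at least $1/N$ to each. Mixing with this policy, with coefficient $\nu$, produces an affine map into $X$. Its cost under any $c\in[0,1]^E$ differs from that of $\alpha$ by at most $2\nu H$. Thus Lemma 4 holds for this map, and (2) holds with $\epsilon+2\nu$. The lower bounds use nothing else about $\Gamma$. ∎

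## Conclusion and Future Directions

For deterministic planning, we have determined the size of the best game tree up to a constant in the exponent. It moves from $N^{\Theta(\log\log N)}$ at constant error to $N^{\Theta(\log N)}$ at error $1/N$ and below. With stochastic outcomes, the convex representation keeps a super-quasi-polynomial advantage even over very coarse abstractions.

Two questions remain open. For stochastic MDPs at constant error, our bounds place $\log U$ between $2^{\Omega(\sqrt{\log N})}$ and $O(N)$. We also do not know whether the lower bounds survive when the tree may distort payoffs by a constant, so that its strategies need only be close to genuine policies.
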